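\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\hs}{h_{\rm sep}}
\newcommand{\Fs}{F_{\rm sep}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A two-copy bound for overlaps with product states and a dimension-free lower bound on the entanglement cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Lambda(\psi)$ be the largest overlap of a multipartite vector $\psi$ with a product unit vector. We prove that
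$\Lambda(\psi_1\otimes\cdots\otimes\psi_n)^2\leq\prod_i\Lambda(\psi_i\otimes\bar\psi_i)$
for any number of parties and complex separable Hilbert spaces of any dimension. The proof shows that a sparse random part of any many-body state is nearly quasi-classical.

As a consequence, the maximum $\hs(M)$ of an operator $0\leq M\leq I$ over separable states satisfies $\hs(M^{\otimes n})\leq\hs(M)^{n/2}$, and the exponent is optimal. For finite-dimensional channels and $p=2,3,\ldots,\infty$, the minimal output R\'enyi $p$-entropy is additive on channels of the form $\Phi\otimes\bar\Phi$, and regularization reduces it by at most a factor of two.

The entanglement cost of every bipartite state is at least one eighth of its squared trace-norm distance from the separable states. Together with a semi-continuity bound of Shirokov, this method bounds the entanglement of formation in terms of the entanglement cost under a rank or energy constraint. Whether these two quantities are always within a constant factor of each other is left open.
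\end{abstract}

\tableofcontents

\section{Introduction}

Many operational quantities of quantum information theory are regularizations of single-copy quantities. The entanglement cost $E_C$, for instance, is the regularized entanglement of formation $E_F$ \cite{HHT}. This formula was extended in \cite{YKHL} to infinite-dimensional states with a finite marginal entropy. The extension rests on a semi-continuity bound that Shirokov \cite{Sh} obtained by applying the Alicki-Fannes-Winter technique to quasi-classical states, that is, to mixtures of states from a fixed family.

Such a formula does not say how much of the single-copy value survives regularization. Two copies can behave very differently from one: the counterexamples to additivity of Hayden and Winter \cite{HW} and of Hastings \cite{Has} pair a channel with its complex conjugate. This leaves two questions.
\begin{itemize}
\item Can many copies gain more than conjugate pairs do? Hastings \cite{Has} conjectured that they cannot, in the case of the minimal output entropy.
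\item Does a fixed fraction of the single-copy value always survive? For the maximal overlap with product states this is the weak multiplicativity problem \cite{HM,Mon,LW}.
\end{itemize}
Weak multiplicativity has been proved for random channels \cite{Mon,FN} and for the antisymmetric subspace \cite{CSW}. The general exponential rates known to us decrease polynomially with the dimension \cite{LW}. So do the known lower bounds on $E_C$ in terms of the trace distance from separable states \cite{BCY}. They say nothing about infinite-dimensional systems.

We answer both questions for the maximal overlap $\Lambda$ with product vectors. Our main result (Theorem \ref{main}) is the inequality
$$
\Lambda(\psi_1\otimes\cdots\otimes\psi_n)^2\leq\prod_{i=1}^n\Lambda(\psi_i\otimes\bar\psi_i),
$$
valid for arbitrary multipartite vectors over the complex field.

The proof starts from an optimal product vector for a very large number of copies. A Cauchy-Schwarz inequality lets us detach a small fraction of the copies at no loss. We show that on a suitable small fraction the state of each party is nearly quasi-classical: in relative entropy per copy, it is close to a mixture of few states that are products over the copies. Such states cannot do better than conjugate pairs. The Alicki-Fannes-Winter bound is needed here because it does not depend on the size of the conditioning system.

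The theorem gives weak multiplicativity with the optimal exponent $1/2$, and hence parallel repetition for any number of unentangled provers. It also proves the analogue of Hastings' conjecture for the R\'enyi entropies of orders $p=2,3,\ldots,\infty$ of finite-dimensional channels.

For every bipartite state $\rho$, with no constraint on rank, energy or entropy, we obtain
$$
E_C(\rho)\geq-\tfrac12\ln\Fs(\rho)\geq\tfrac18\inf_{\sigma\ \rm separable}\|\rho-\sigma\|_1^2,
$$
where $\Fs$ is the maximal fidelity with a separable state. We also compute the regularized relative entropy of entanglement of the antisymmetric state. Finally, a semi-continuity bound from \cite{Sh} turns the above inequality into an upper bound on $E_F$ in terms of $E_C$ and the rank or energy of one marginal.

We do not settle the two questions for the von Neumann entropy; see Section 5.

\section{Preliminaries}

Hilbert spaces are complex and separable. Each has a fixed orthonormal basis, and tensor products carry the product basis. A bar denotes entrywise complex conjugation. We write $S$ for the von Neumann entropy, $D$ for the relative entropy and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. Logarithms are natural, and $[X]_+$ is the positive part of a self-adjoint operator $X$. The function
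$$
g(x)=(x+1)\ln(x+1)-x\ln x,\qquad g(0)=0,
$$
is continuous, increasing and concave on $[0,+\infty)$.

For $\psi\in\HH_1\otimes\cdots\otimes\HH_m$ put
$$
\Lambda(\psi)=\sup\left\{|\langle a_1\otimes\cdots\otimes a_m|\psi\rangle|\,:\,a_j\in\HH_j,\ \|a_j\|=1\right\}.
$$
This is the injective tensor norm. It is unchanged when the spaces $\HH_j$ are enlarged. If $\phi\in\KK_1\otimes\cdots\otimes\KK_m$, then $\psi\otimes\phi$ is always regarded as an $m$-partite vector whose $j$-th party is $\HH_j\otimes\KK_j$. Operators are treated in the same way. Clearly $\Lambda(\psi\otimes\phi)\geq\Lambda(\psi)\Lambda(\phi)$.

In the rest of this section all spaces are finite-dimensional. The conditional entropy $S(A|B)_\rho=S(\rho)-S(\rho_B)$ lies in $[-\ln d,\ln d]$, where $d=\dim\HH_A$, and does not decrease under channels acting on $B$. The Alicki-Fannes-Winter bound \cite{AF,Win} states that
\begin{equation}\label{AFW}
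|S(A|B)_\rho-S(A|B)_{\rho'}|\leq2\varepsilon\ln d+g(\varepsilon)\quad\text{if}\quad\tfrac12\|\rho-\rho'\|_1\leq\varepsilon.
\end{equation}

For a state $\sigma$ and Hermitian operators $X,Y$ define
$$
\Gamma_\sigma(X)=\sqrt\sigma X\sqrt\sigma,\qquad\langle X,Y\rangle_\sigma=\Tr X\Gamma_\sigma(Y),\qquad\|X\|_\sigma^2=\langle X,X\rangle_\sigma.
$$
With this inner product the Hermitian operators on $\supp\sigma$ form a real Hilbert space $L_\sigma$. For any channel $\Phi$ with dual map $\Phi^*$ we have
\begin{equation}\label{mono}
\|\Phi^*(Y)\|_\sigma\leq\|Y\|_{\Phi(\sigma)}.
\end{equation}
This is the monotonicity form of the Wigner-Yanase-Dyson-Lieb concavity theorem \cite{Uhl}. It implies that
\begin{equation}\label{corr}
|\Tr\omega(X\otimes Y)|\leq\|X\|_{\omega_A}\|Y\|_{\omega_B}
\end{equation}
for any state $\omega$ of $AB$. Indeed, for pure $\omega$ this is the Cauchy-Schwarz inequality in the Schmidt bases. For mixed $\omega$, attach a purifying system to $B$ and then apply (\ref{mono}) to the partial trace over it.

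If $\sigma$ and $\Phi(\sigma)$ are faithful, the adjoint of $\Phi^*:L_{\Phi(\sigma)}\to L_\sigma$ is the contraction
$$
\Phi^\sharp=\Gamma_{\Phi(\sigma)}^{-1}\circ\Phi\circ\Gamma_\sigma.
$$
It is the dual map of the Petz channel $\Gamma_\sigma\circ\Phi^*\circ\Gamma^{-1}_{\Phi(\sigma)}$, which takes $\Phi(\sigma)$ to $\sigma$ \cite{Petz}.

Let $\{G_s\}_{s=1}^{d^2}$ be a Hilbert-Schmidt orthonormal basis of Hermitian operators on $\HH_A$. A state $\rho$ of $AB$ has a unique expansion
\begin{equation}\label{expand}
\rho=\sum_sG_s\otimes\Gamma_{\rho_B}(X_s),\qquad X_s\in L_{\rho_B}.
\end{equation}
We use the conditional collision probability
$$
C(A|B)_\rho=\sum_s\|X_s\|^2_{\rho_B}=\Tr\rho\,\rho_B^{-1/2}\rho\,\rho_B^{-1/2},
$$
with inverses taken on supports. Since $\rho\leq d\,I_A\otimes\rho_B$, we have $0\leq C(A|B)_\rho\leq d$. A channel $\Phi$ acting on $B$, restricted to the supports of $\rho_B$ and $\Phi(\rho_B)$, replaces $X_s$ by $\Phi^\sharp(X_s)$. So it does not increase $C(A|B)_\rho$.

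\section{Reduction to quasi-classical states}

\subsection{Basic lemmas}

All spaces in this subsection are finite-dimensional.

The first lemma says that information held by each of two subsystems can be extracted by one measurement, chosen in advance. It is a quantitative relative of the no-broadcasting theorems \cite{BCFJS,PHH} and of the results on many observers in \cite{BPH}. We need an error that does not depend on the dimension of the measured system. The proof iterates an approximate copying channel along a binary tree and uses the estimator of Kesten and Stigum \cite{KS}.

Put $\theta_d(x)=2\sqrt{dx}\,\ln d+g(\sqrt{dx})$. This function is increasing and concave, and it tends to $0$ as $x\to0$.

\begin{lemma}\label{tree}
Let $\sigma$ be a state of a system $B=B_1B_2$ of dimension $d_B$. There is a measurement on $B$ with at most $d_B^4$ outcomes that has the following property. For every system $A$ of dimension $d$ and every state $\rho$ of $AB$ with $\rho_B=\sigma$, its outcome $Z$ satisfies
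$$
S(A|Z)\leq S(A|B)_\rho+\theta_d(\Delta),
$$
where $\Delta=C(A|B)_\rho-\frac12C(A|B_1)_\rho-\frac12C(A|B_2)_\rho\geq0$.
\end{lemma}

\begin{proof}
It suffices to construct the measurement on $\KK=\supp\sigma$. Let $\KK_j=\supp\sigma_{B_j}$, so that $\KK\subseteq\KK_1\otimes\KK_2$. Regard the partial traces as channels $\Phi_j$ from $\KK$ to $\KK_j$, and let $\Psi_j$ be their Petz channels. The operator
$$
P=\tfrac12(\Phi_1^*\Phi_1^\sharp+\Phi_2^*\Phi_2^\sharp)
$$
on $L_\sigma$ is self-adjoint, and $0\leq P\leq1$. Let $\Theta$ be the channel from $\KK$ to $\KK\otimes\KK$ that applies $\Psi_1\otimes\Psi_2$ and then swaps the outputs with probability $1/2$. Both marginals of $\Theta(\sigma)$ equal $\sigma$, and
$$
\Theta^*(X\otimes I)=\Theta^*(I\otimes X)=PX.
$$

\emph{Step 1.} We show that $\sigma$ is a mixture $\sum_zp_z\tau_z$ of at most $d_B^4$ states such that
\begin{equation}\label{KSineq}
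\sum_zp_z(\Tr\tau_zX)^2\geq\langle X,(2P^2-1)X\rangle_\sigma\qquad\text{for all }X\in L_\sigma.
\end{equation}

Fix an informationally complete measurement $\{E_o\}$ on $\KK$ and a linear map $X\mapsto f_X$ into real functions of $o$ such that $\sum_of_X(o)E_o=X$. There is a constant $c$ with $f_X(o)^2\leq c\|X\|_\sigma^2$ for all $X$ and $o$.

Apply $\Theta$ at every internal vertex of a binary tree of depth $k$, and measure $\{E_o\}$ at each of the $2^k$ leaves. This defines a measurement $\{M_z\}$ on the root, where $z=(z_\ell)$ lists the outcomes at the leaves. Define probabilities $p_z$ and states $\tau_z$ by $p_z\tau_z=\Gamma_\sigma(M_z)$. Then $p_z=\Tr\sigma M_z$ and $\sum_zp_z\tau_z=\sigma$.

Let $V\subseteq L_\sigma$ be spanned by the eigenvectors of $P$ with eigenvalues greater than $1/\sqrt2$. Inverses below are taken on $V$. Given $X\in L_\sigma$, put
$$
Y=[2P^2-1]_+X\in V,\qquad w(z)=2^{-k}\sum_\ell f_{P^{-k}Y}(z_\ell).
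$$
Then $\sum_zw(z)M_z=P^kP^{-k}Y=Y$, and so
\begin{equation}\label{first}
\sum_zp_zw(z)\Tr\tau_zX=\langle Y,X\rangle_\sigma.
\end{equation}

To bound the second moment of $w$, expand $w^2$ over ordered pairs of leaves. When the root is in the state $\sigma$, so is every vertex. A fraction $2^{-k}$ of the pairs consists of equal leaves. For $1\leq t\leq k$, a fraction $2^{-t}$ consists of leaves whose last common ancestor has depth $t-1$. For such a pair the expected product of the two values of $f_{P^{-k}Y}$ is
$$
\Tr\Theta(\sigma)(P^{-t}Y\otimes P^{-t}Y)\leq\|P^{-t}Y\|_\sigma^2,
$$
by (\ref{corr}). On $V$ we have $\sum_{t\geq1}(2P^2)^{-t}=(2P^2-1)^{-1}$. Hence
\begin{equation}\label{second}
\sum_zp_zw(z)^2\leq c\,2^{-k}\|P^{-k}Y\|_\sigma^2+\langle Y,(2P^2-1)^{-1}Y\rangle_\sigma=o(1)+\langle Y,X\rangle_\sigma
\end{equation}
as $k\to\infty$. The inequality $x^2\geq2wx-w^2$, with (\ref{first}) and (\ref{second}), gives
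$$
\sum_zp_z(\Tr\tau_zX)^2\geq\langle X,[2P^2-1]_+X\rangle_\sigma-o(1).
$$

The left side is $\Tr\Omega_k(X\otimes X)$, where $\Omega_k=\sum_zp_z\tau_z\otimes\tau_z$ does not depend on $X$ and has marginals $\sigma$. The convex hull of the states $\tau\otimes\tau$ is compact, so it contains a limit point of $\{\Omega_k\}$. By Carath\'eodory's theorem this limit point is a mixture of at most $d_B^4$ such states. That mixture satisfies (\ref{KSineq}).

\emph{Step 2.} From now on $\{p_z,\tau_z\}$ is the mixture just obtained. The required measurement is $M_z=p_z\Gamma_\sigma^{-1}(\tau_z)$. The channel $\mathcal E(\varrho)=\sum_z(\Tr M_z\varrho)\tau_z$ fixes $\sigma$. Its dual $\Pi=\mathcal E^*$ satisfies
$$
\mathcal E\circ\Gamma_\sigma=\Gamma_\sigma\circ\Pi,\qquad\langle Y,\Pi X\rangle_\sigma=\sum_zp_z(\Tr\tau_zY)(\Tr\tau_zX).
$$
So $0\leq\Pi\leq1$ on $L_\sigma$, where the upper bound comes from (\ref{mono}). By (\ref{KSineq}),
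$$
(1-\Pi)^2\leq1-\Pi\leq2(1-P^2)\leq4(1-P).
$$
Expand $\rho$ as in (\ref{expand}). Then $\Delta=\sum_s\langle X_s,(1-P)X_s\rangle_\sigma$. Since $\|I_A\otimes\sigma^{1/4}\|_4^2=\sqrt d$, H\"older's inequality gives
$$
\|\rho-(\id_A\otimes\mathcal E)(\rho)\|_1\leq\sqrt d\,\Big(\sum_s\|(1-\Pi)X_s\|_\sigma^2\Big)^{1/2}\leq2\sqrt{d\Delta}.
$$
The state $(\id_A\otimes\mathcal E)(\rho)$ is obtained from the state of $AZ$ by a channel on $Z$. Its conditional entropy is therefore at least $S(A|Z)$. Now apply (\ref{AFW}).
\end{proof}

The next lemma produces the quasi-classical approximation. Removing correlations by conditioning on a few subsystems is a familiar idea; see \cite{BH} for quantum states under local measurements and \cite{Aus} for probability measures. Lemma \ref{tree} allows us to do this for the full quantum state of a positive fraction of the subsystems.

\begin{lemma}\label{sparse}
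For positive integers $d,m$ and any $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $\omega^1,\ldots,\omega^m$ be states of a system $A_1\ldots A_n$ with $\dim\HH_{A_i}=d$. Then there are a proper subset $T\subset\{1,\ldots,n\}$ of size $k\geq\gamma n$ and states $\pi^1,\ldots,\pi^m$ of $A_T$ such that
\begin{itemize}
\item each $\pi^j$ is a mixture of at most $e^{\varepsilon k}$ states of the form $\bigotimes_{i\in T}\varrho_i$;
\item $D(\omega^j_{A_T}\|\pi^j)\leq\varepsilon k$ for each $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\delta>0$ and an integer $L\geq2$ with
$$
m(\delta+\theta_d(\delta))\leq\varepsilon,\qquad8\ln d\leq\varepsilon L.
$$
Put $r=\lceil3md/\delta\rceil$ and $\gamma=(L+2)^{-r}$.

For $0\leq t\leq n-1$, let $s_j(t)$ and $c_j(t)$ be the averages of $S(A_i|A_U)_{\omega^j}$ and $C(A_i|A_U)_{\omega^j}$ over all sets $U$ of size $t$ and all $i\notin U$. The $2m$ functions $-s_j$ and $c_j$ are nondecreasing. Their sum has total increase at most $m(2\ln d+d)\leq3md$.

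Let $t_0=\lfloor\gamma(n-1)\rfloor$, which is at least $\gamma n/2$ for large $n$. Consider the $r$ consecutive intervals with endpoints $t_0,(L+2)t_0,\ldots,(L+2)^rt_0$. On one of them, say $[t,(L+2)t]$, the sum increases by at most $\delta$. Hence, for every $j$,
\begin{equation}\label{plateau}
c_j(2t)-c_j(t)\leq\delta,\qquad s_j(2t)-s_j((L+2)t)\leq\delta.
\end{equation}
Put $k=Lt\geq\gamma n$. Order the $n$ indices uniformly at random. Let $U_1$ consist of the first $t$ indices, $U_2$ of the next $t$, and $T$ of the next $k$. Write $U=U_1\cup U_2$.

Fix $j$; the entropies below refer to $\omega^j$. Apply Lemma \ref{tree} to the marginal on $A_{U_1}A_{U_2}$ and call the outcome $Z$. It takes at most $d^{8t}\leq e^{\varepsilon k}$ values. The measurement depends only on $j$, $U_1$ and $U_2$, so it serves every $A_i$ with $i\in T$. For a random $i\in T$ the quantity $\Delta$ has expectation $c_j(2t)-c_j(t)$. Concavity of $\theta_d$ and (\ref{plateau}) give
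$$
\EE\sum_{i\in T}S(A_i|Z)\leq k\big(s_j(2t)+\theta_d(\delta)\big).
$$
On the other hand, data processing, the chain rule and (\ref{plateau}) give
$$
\EE\,S(A_T|Z)\geq\EE\,S(A_T|A_U)=\sum_{l=0}^{k-1}s_j(2t+l)\geq k\big(s_j(2t)-\delta\big).
$$

Let $p_z$ be the distribution of $Z$, and let $\omega_{T,z}$ and $\omega_{i,z}$ be the conditional states of $A_T$ and $A_i$. Put $\pi^j=\sum_zp_z\bigotimes_{i\in T}\omega_{i,z}$. By joint convexity,
$$
D(\omega^j_{A_T}\|\pi^j)\leq\sum_zp_zD\Big(\omega_{T,z}\Big\|\bigotimes_{i\in T}\omega_{i,z}\Big)=\sum_{i\in T}S(A_i|Z)-S(A_T|Z).
$$
Thus $\EE\sum_jD(\omega^j_{A_T}\|\pi^j)\leq mk(\delta+\theta_d(\delta))\leq\varepsilon k$, and some ordering has the required properties.
\end{proof}

The last lemma turns a relative entropy bound into a decomposition of a vector. It is a version of the substate theorem \cite{JRS}, proved with the positive-part device of \cite{DR}.

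\begin{lemma}\label{split}
Let $a\in\HH\otimes\KK$ be a unit vector with marginal $\alpha$ on $\HH$. Let $\pi=\sum_{z=1}^Np_z\pi_z$ be a mixture of states on $\HH$ with $D(\alpha\|\pi)\leq D_0$. For $\eta>0$ put $\ln\lambda=(D_0+\ln2)/\eta^2$. Then there are vectors $a_1,\ldots,a_N\in\HH\otimes\KK$ such that
$$
\Big\|a-\sum_za_z\Big\|\leq\eta,\qquad\mathrm{Tr}_{\KK}|a_z\rangle\langle a_z|\leq\lambda\pi_z\quad\text{for all }z.
$$
\end{lemma}

\begin{proof}
Let $R=[\alpha-\lambda\pi]_+$. Let $x$ and $y$ be the probabilities of its support projector in the states $\alpha$ and $\pi$. Then $\Tr R=x-\lambda y\geq0$, so $y\leq1/\lambda$. Data processing gives $D_0\geq x\ln\lambda-\ln2$. Hence $\Tr R\leq x\leq\eta^2$.

Put $W=\lambda\pi+R\geq\alpha$. If $0\leq X\leq W$, the vector $(XW^{-1}\otimes I)a$ has marginal
$$
XW^{-1}\alpha W^{-1}X\leq XW^{-1}X\leq X.
$$
Let $a_z$ be this vector for $X=\lambda p_z\pi_z$. Then $a-\sum_za_z$ is the vector obtained for $X=R$, and its squared norm is at most $\Tr R$.
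\end{proof}

\subsection{General results}

For an $m$-partite vector $\psi$ put
$$
Q(\psi)=\Lambda(\psi\otimes\bar\psi),
$$
so that $Q(\bar\psi)=Q(\psi)$. The following elementary inequality is of the kind used in reflection positivity arguments \cite{FILS}. A closely related inequality for R\'enyi entropies of integer order appears in \cite{AFLR}.

\begin{lemma}\label{refl}
Let $\psi\in\bigotimes_j\HH_j$ and $\phi\in\bigotimes_j\KK_j$, with all spaces finite-dimensional. Let $a_j\in\HH_j\otimes\KK_j$ be any vectors, with marginals $\alpha_j$ on $\HH_j$ and $\beta_j$ on $\KK_j$. Then
\begin{equation}\label{CS}
\big|\langle{\textstyle\bigotimes_j}a_j|\psi\otimes\phi\rangle\big|^2\leq\langle\psi|{\textstyle\bigotimes_j}\sqrt{\alpha_j}|\psi\rangle\,\langle\phi|{\textstyle\bigotimes_j}\sqrt{\beta_j}|\phi\rangle.
\end{equation}
Moreover, with the maximum taken over states $\varrho_j$ on $\HH_j$,
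\begin{equation}\label{Qform}
Q(\psi)=\max\,\langle\psi|\sqrt{\varrho_1}\otimes\cdots\otimes\sqrt{\varrho_m}|\psi\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Take Schmidt decompositions $a_j=\sum_sx_{j,s}\,e_{j,s}\otimes f_{j,s}$ with $x_{j,s}\geq0$. Then
$$
\langle{\textstyle\bigotimes_j}a_j|\psi\otimes\phi\rangle=\sum_{s_1,\ldots,s_m}\Big(\prod_jx_{j,s_j}\Big)\langle{\textstyle\bigotimes_j}e_{j,s_j}|\psi\rangle\langle{\textstyle\bigotimes_j}f_{j,s_j}|\phi\rangle,
$$
and (\ref{CS}) is the Cauchy-Schwarz inequality for this sum. With $\phi=\bar\psi$ it shows that $Q(\psi)$ does not exceed the right side of (\ref{Qform}). For the converse, take $f_{j,s}=\bar e_{j,s}$, where $\varrho_j=\sum_sx_{j,s}^2|e_{j,s}\rangle\langle e_{j,s}|$.
\end{proof}

\begin{theorem}\label{main}
For any $m$-partite vectors $\psi_1,\ldots,\psi_l$ in tensor products of complex separable Hilbert spaces,
\begin{equation}\label{mainineq}
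\Lambda(\psi_1\otimes\cdots\otimes\psi_l)^2\leq\prod_{i=1}^lQ(\psi_i).
\end{equation}
\end{theorem}

\begin{proof}
Both sides are norm-continuous in each $\psi_i$ and have the same homogeneity. So we may assume that every local space is $\mathbb C^d$ and that $Q(\psi_i)=1$ for all $i$.

Let $\Lambda_n$ be the maximum of $\Lambda(\phi_1\otimes\cdots\otimes\phi_n)$ over all choices of $\phi_1,\ldots,\phi_n$ from $\{\psi_1,\bar\psi_1,\ldots,\psi_l,\bar\psi_l\}$. The sequence $\ln\Lambda_n$ is superadditive and is at most $n\max_i\ln\|\psi_i\|$. Hence
$$
\mu=\sup_n\frac{\ln\Lambda_n}{n}=\lim_{n\to\infty}\frac{\ln\Lambda_n}{n}
$$
is finite. It is enough to prove that $\mu\leq0$.

Fix $\varepsilon>0$, take $\gamma$ from Lemma \ref{sparse}, and let $n$ be large. Choose $\varphi=\phi_1\otimes\cdots\otimes\phi_n$ and unit vectors $a^1,\ldots,a^m\in(\mathbb C^d)^{\otimes n}$ with
$$
|\langle a^1\otimes\cdots\otimes a^m|\varphi\rangle|=\Lambda(\varphi)=\Lambda_n.
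$$
Apply Lemma \ref{sparse} to the pure states given by $a^1,\ldots,a^m$. It provides a set $T$ of size $k\geq\gamma n$. Next apply Lemma \ref{split} with $\eta=1/(3m)$ to each $a^j$. We obtain at most $e^{\varepsilon k}$ vectors $a^j_z$ whose sum $b^j$ satisfies $\|a^j-b^j\|\leq\eta$, and states $\varrho^j_{i,z}$ on $\mathbb C^d$ such that
\begin{equation}\label{dom}
\mathrm{Tr}_{T^c}|a_z^j\rangle\langle a_z^j|\leq\lambda\bigotimes_{i\in T}\varrho^j_{i,z},\qquad\ln\lambda=9m^2(\varepsilon k+\ln2).
\end{equation}
In particular $\|a^j_z\|\leq\sqrt\lambda$. Writing $b^j=a^j+(b^j-a^j)$ and expanding, we get
\begin{equation}\label{lower}
|\langle b^1\otimes\cdots\otimes b^m|\varphi\rangle|\geq\big(2-(1+\eta)^m\big)\Lambda_n\geq\Lambda_n/2.
\end{equation}

Write $\varphi=\varphi_T\otimes\varphi_{T^c}$. Fix $z_1,\ldots,z_m$ and apply (\ref{CS}) to the vectors $a^j_{z_j}$. By (\ref{dom}), operator monotonicity of the square root and (\ref{Qform}), the first factor on the right of (\ref{CS}) is at most
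$$
\lambda^{m/2}\prod_{i\in T}\langle\phi_i|{\textstyle\bigotimes_j}\sqrt{\varrho^j_{i,z_j}}|\phi_i\rangle\leq\lambda^{m/2}\prod_{i\in T}Q(\phi_i)=\lambda^{m/2}.
$$
By (\ref{Qform}) and the definition of $\mu$, the second factor is at most
$$
Q(\varphi_{T^c})\prod_j\|a^j_{z_j}\|\leq\lambda^{m/2}\Lambda_{2(n-k)}\leq\lambda^{m/2}e^{2\mu(n-k)}.
$$
There are at most $e^{m\varepsilon k}$ choices of $z_1,\ldots,z_m$. So (\ref{lower}) yields
$$
\Lambda_n\leq2\,e^{m\varepsilon k}\lambda^{m/2}e^{\mu(n-k)}.
$$
Take logarithms and use $k\geq\gamma n$ and $\mu n\geq\ln\Lambda_n$:
$$
\mu\leq\frac{\mu n-\ln\Lambda_n+(1+\frac92m^3)\ln2}{\gamma n}+\Big(m+\frac92m^3\Big)\varepsilon.
$$
Since $\gamma$ does not depend on $n$, the first term tends to $0$ as $n\to\infty$. Letting $\varepsilon\to0$ afterwards gives $\mu\leq0$.
\end{proof}

\begin{corollary}\label{mult}
For any $m$-partite vectors $\psi$ and $\phi$ we have $Q(\psi\otimes\phi)=Q(\psi)Q(\phi)$. If $\psi=\bar\psi$, then
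$$
\lim_{n\to\infty}\Lambda(\psi^{\otimes n})^{1/n}=\Lambda(\psi^{\otimes2})^{1/2}.
$$
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{main} applied to $\psi,\bar\psi,\phi,\bar\phi$ and to $n$ copies of $\psi$. The lower bounds follow from supermultiplicativity of $\Lambda$.
\end{proof}

\begin{remark}
The theorem is false over the real field. Let $e=(1,i)/\sqrt2$ and consider the real vector $\psi=\sqrt2\,(e^{\otimes3}+\bar e^{\otimes3})$. In the product basis built from $e$ and $\bar e$, every coordinate of a real unit vector has modulus at most $1/\sqrt2$. So the overlap of $\psi^{\otimes n}$ with real product unit vectors is at most $2^{(n-1)/2}$. This value is attained when each party uses $(e^{\otimes n}+\bar e^{\otimes n})/\sqrt2$. The real version of (\ref{mainineq}) therefore fails for three copies.
\end{remark}

\section{Applications to states and channels}

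\subsection{Separable states and parallel repetition}

For a bounded positive operator $M$ on $\HH_1\otimes\cdots\otimes\HH_m$, let $\hs(M)$ be the supremum of $\Tr M\sigma$ over fully separable states $\sigma$. If $M\leq I$, this is the best probability with which $m$ unentangled provers pass the test $M$.

The decay of $\hs(M^{\otimes n})$ was considered by Harrow and Montanaro \cite{HM}. Montanaro \cite{Mon} proved weak multiplicativity for random subspaces and asked whether it holds in general. Lancien and Winter \cite{LW} obtained exponential decay for all bipartite tests with $\hs(M)<1$, at a rate that depends on the dimension.

\begin{proposition}\label{hsep}
\emph{A)} For any bounded positive $m$-partite operators $M_1,\ldots,M_n$,
$$
\hs(M_1\otimes\cdots\otimes M_n)^2\leq\prod_i\hs(M_i\otimes\bar M_i)\leq\prod_i\hs(M_i^2).
$$

\emph{B)} Let $0\leq M\leq I$ and $s=\hs(M)$. Then $\hs(M^{\otimes n})\leq s^{n/2}$. For $\delta>0$, unentangled provers pass at least $(s+\delta)n$ of $n$ parallel tests $M$ with probability at most $e^{-n\delta^2}$.
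\end{proposition}

\begin{proof}
A) In finite dimensions put $\psi_M=\sum_u\sqrt M|u\rangle\otimes|u\rangle$, where the second factor is an extra party. Then
$$
\Lambda(\psi_M)^2=\hs(M),\qquad\psi_{M\otimes M'}=\psi_M\otimes\psi_{M'},\qquad\psi_{\bar M}=\bar\psi_M.
$$
So the first inequality is Theorem \ref{main}. In infinite dimensions it suffices to test product vectors with finitely many nonzero coordinates. Compress each $M_i$ to a product of finite-dimensional coordinate subspaces, and note that this does not increase $\hs(M_i\otimes\bar M_i)$. The second inequality follows from $2M\otimes\bar M\leq M^2\otimes I+I\otimes\bar M^2$.

B) The first claim holds because $M^2\leq M$. For $x>0$ put $N=I+(e^x-1)M$, so that $N^2\leq I+(e^{2x}-1)M$. By part A, the number $J$ of passed tests satisfies
$$
\EE\,e^{xJ}\leq\hs(N^{\otimes n})\leq\big(1+(e^{2x}-1)s\big)^{n/2}\leq e^{n(xs+x^2/4)},
$$
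where the last step is Hoeffding's lemma. Apply Markov's inequality with $x=2\delta$.
\end{proof}

\begin{example}\label{anti}
Let $M_d$ be the projector onto the antisymmetric subspace of $\mathbb C^d\otimes\mathbb C^d$, $d\geq2$. Then $\hs(M_d)=1/2$. The two-copy value is known \cite{ZCH}; we recall the computation. Regard unit vectors $a,b\in\mathbb C^d\otimes\mathbb C^d$ as matrices. Then
$$
\langle a\otimes b|M_d^{\otimes2}|a\otimes b\rangle=\tfrac14\big(1-\|a^*b\|_2^2-\|ba^*\|_2^2+|\Tr a^*b|^2\big)\leq\frac{d-1}{2d},
$$
since both squared norms are at least $|\Tr a^*b|^2/d$. Equality holds for $a=b=I/\sqrt d$. As $M_d$ is real, Proposition \ref{hsep}A gives
$$
\lim_{n\to\infty}\hs(M_d^{\otimes n})^{1/n}=\sqrt{\frac{d-1}{2d}}.
$$
Letting $d\to\infty$ shows that the exponent $n/2$ in Proposition \ref{hsep}B cannot be replaced by $cn$ with any constant $c>1/2$.
\end{example}

\subsection{Minimal output R\'enyi entropy}

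For a channel $\Phi$ between finite-dimensional systems and $1<p\leq\infty$, put
$$
\nu_p(\Phi)=\max_\rho\|\Phi(\rho)\|_p,\qquad S_p^{\min}(\Phi)=-\frac{p}{p-1}\ln\nu_p(\Phi),
$$
where $\rho$ ranges over states and $p/(p-1)$ is read as $1$ for $p=\infty$. The conjugate channel is $\bar\Phi(X)=\overline{\Phi(\bar X)}$.

For every $p>1$, Hayden and Winter \cite{HW} found channels for which the ratio $S_p^{\min}(\Phi\otimes\bar\Phi)/S_p^{\min}(\Phi)$ is arbitrarily close to $1$. So regularization can cost a factor of two. Lower bounds on the regularized quantity for random channels are given in \cite{Mon,FN}. For integer $p$ and for $p=\infty$, no channel loses more than this factor.

\begin{proposition}\label{moe}
Let $\Phi_1,\ldots,\Phi_n$ be finite-dimensional channels.

\emph{A)} If $p\in\{2,3,\ldots\}\cup\{\infty\}$, then
$$
S_p^{\min}(\Phi_1\otimes\cdots\otimes\Phi_n)\geq\frac12\sum_iS_p^{\min}(\Phi_i\otimes\bar\Phi_i)\geq\frac12\sum_iS_p^{\min}(\Phi_i).
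$$
In particular, $S_p^{\min}$ is additive on channels of the form $\Phi\otimes\bar\Phi$.

\emph{B)} If $p>1$ is real and $k=\lceil p\rceil$, then
$$
S_p^{\min}(\Phi_1\otimes\cdots\otimes\Phi_n)\geq\frac{k(p-1)}{2p(k-1)}\sum_iS_p^{\min}(\Phi_i).
$$
\end{proposition}

\begin{proof}
A) Let $V$ be a Stinespring isometry of a channel $\Phi$. Regarded as a tripartite vector, it satisfies $\Lambda(V)^2=\nu_\infty(\Phi)$.

For integer $p$, let $\psi_\Phi$ be the $2p$-partite vector with coordinates
$$
\psi_\Phi(u_1,v_1,\ldots,u_p,v_p)=\Tr\big[\Phi(|u_1\rangle\langle v_1|)\cdots\Phi(|u_p\rangle\langle v_p|)\big].
$$
Then $\Lambda(\psi_\Phi)$ is the maximum of $|\Tr\prod_r\Phi(|x_r\rangle\langle y_r|)|$ over unit vectors $x_r,y_r$. Viewing $Vx$ as a matrix, we have $\Phi(|x\rangle\langle y|)=(Vx)(Vy)^*$ and $\max_x\|Vx\|_{2p}^2=\nu_p(\Phi)$. H\"older's inequality gives $\Lambda(\psi_\Phi)\leq\nu_p(\Phi)^p$. Equality is attained when all $x_r$ and $y_r$ equal an optimal input vector.

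Both constructions respect tensor products and conjugation. So Theorem \ref{main} gives the first inequality. Additivity follows as in Corollary \ref{mult}.

For the second inequality, note that $\nu_p(\Phi\otimes\bar\Phi)\leq\nu_p(\Phi\otimes\id)$. On a pure input, the output of $\Phi\otimes\id$ has the same nonzero spectrum as an output of the complementary channel $\Phi^c$. Hence $\nu_p(\Phi\otimes\id)\leq\nu_p(\Phi^c)=\nu_p(\Phi)$.

B) R\'enyi entropies are nonincreasing in the order, and $\nu_k\leq\nu_p$. Therefore
$$
S_p^{\min}\geq S_k^{\min}\geq\frac{k(p-1)}{p(k-1)}S_p^{\min}.
$$
Combine this with part A for the order $k$.
\end{proof}

\subsection{Relative entropy of entanglement and entanglement cost}

Let $\rho$ be a state of a bipartite system $AB$ of any dimension. With $\sigma$ ranging over separable states, put
$$
\Fs(\rho)=\sup_\sigma F(\rho,\sigma),\quad E_R(\rho)=\inf_\sigma D(\rho\|\sigma),\quad E_R^\infty(\rho)=\lim_{n\to\infty}\tfrac1nE_R(\rho^{\otimes n}).
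$$
The function $\Fs$ is strictly positive. It is continuous, because
$$
|\sqrt{F(\rho,\sigma)}-\sqrt{F(\rho',\sigma)}|\leq\|\sqrt\rho-\sqrt{\rho'}\|_2\leq\|\rho-\rho'\|_1^{1/2}.
$$
The entanglement cost $E_C(\rho)$ is the infimum of the rates $R$ for which LOCC channels can turn maximally entangled states of Schmidt rank at most $e^{nR}$ into states $\omega_n$ with $\|\omega_n-\rho^{\otimes n}\|_1\to0$.

Every entangled state has positive cost \cite{YHHS}. Brand\~ao, Christandl and Yard \cite{BCY} bounded the cost from below by a distance from the separable states defined through local measurements. Converting that distance to the trace norm loses a power of the dimension. The following bounds have no such loss.

\begin{proposition}\label{cost}
\emph{A)} Let $\omega$ and $\sigma$ be states of $A_1B_1\ldots A_nB_n$, with $\sigma$ separable between $A_1\ldots A_n$ and $B_1\ldots B_n$. Then
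$$
D(\omega\|\sigma)\geq-\frac12\sum_{i=1}^n\ln\Fs(\omega_{A_iB_i}).
$$

\emph{B)} For every bipartite state $\rho$,
\begin{equation}\label{faith}
\min\{E_C(\rho),E_R^\infty(\rho)\}\geq-\frac12\ln\Fs(\rho)\geq\frac18\inf_{\sigma\ \rm separable}\|\rho-\sigma\|_1^2.
\end{equation}
\end{proposition}

\noindent\textbf{Note:} The systems may be infinite-dimensional and both marginal entropies may be infinite. The proof does not use a regularized formula for $E_C$.

\begin{proof}
A) Suppose first that all systems are finite-dimensional, and write $\rho_i=\omega_{A_iB_i}$. For any Hermitian $W$,
$$
D(\omega\|\sigma)\geq\Tr\omega W-\ln\Tr\sigma e^W.
$$
This follows by measuring $W$ and using the classical variational formula. Take $W=\frac12\sum_i\ln N_i$, where $N_i>0$ acts on $A_iB_i$. Proposition \ref{hsep}A with $M_i=\sqrt{N_i}$ gives $\Tr\sigma e^W\leq\prod_i\hs(N_i)^{1/2}$. By Jensen's inequality, $\Tr\rho_i\ln N_i\geq-\ln\Tr\rho_iN_i^{-1}$. Hence
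\begin{equation}\label{DN}
D(\omega\|\sigma)\geq-\frac12\sum_i\ln\big[\hs(N_i)\Tr\rho_iN_i^{-1}\big].
\end{equation}

Alberti's formula \cite{Alb} states that $2\sqrt{F(\rho,\tau)}=\inf_{N>0}(\Tr\rho N^{-1}+\Tr\tau N)$. The expression is convex in $N$ and affine in $\tau$, and the separable states form a compact convex set. The minimax theorem gives
$$
2\sqrt{\Fs(\rho)}=\inf_{N>0}\big(\Tr\rho N^{-1}+\hs(N)\big)\geq2\inf_{N>0}\sqrt{\hs(N)\Tr\rho N^{-1}}.
$$
Optimizing each $N_i$ in (\ref{DN}) proves the claim.

In general, apply to each $A_i$ and $B_i$ channels with finite-dimensional output that converge strongly to the identity. They keep $\sigma$ separable and do not increase the relative entropy. The claim follows in the limit by continuity of $\Fs$.

B) The bound on $E_R^\infty$ is part A with $\omega=\rho^{\otimes n}$.

A maximally entangled state of Schmidt rank $r$ is at most $r$ times the separable state $r^{-1}\sum_s|ss\rangle\langle ss|$. LOCC channels preserve operator inequalities and separability. So the outputs of a protocol of rate $R$ satisfy $\omega_n\leq e^{nR}\sigma_n$ with separable $\sigma_n$, and $D(\omega_n\|\sigma_n)\leq nR$. The marginals of $\omega_n$ on the pairs $A_iB_i$ converge to $\rho$ uniformly in $i$. Part A and continuity of $\Fs$ give $R\geq-\frac12\ln\Fs(\rho)$.

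The last inequality in (\ref{faith}) follows from $-\ln F\geq1-F\geq\frac14\|\rho-\sigma\|_1^2$.
\end{proof}

\begin{example}
Let $\alpha_d=M_d/\Tr M_d$ be the antisymmetric state. It was known that
$$
\frac12\ln\frac43\leq E_R^\infty(\alpha_d)\leq\frac12\ln\frac{2d}{d-1},
$$
by \cite{CSW} and \cite{ZCH} respectively. We show that the upper bound is the true value.

Put $x_n=\hs(M_d^{\otimes n})$. Data processing with the test $M_d^{\otimes n}$ gives $E_R(\alpha_d^{\otimes n})\geq-\ln x_n$. Twirling an optimal product state by independent unitaries $U\otimes U$ on the $n$ pairs gives a separable state $\sigma\geq x_n\alpha_d^{\otimes n}$. So $E_R(\alpha_d^{\otimes n})=-\ln x_n$, and Example \ref{anti} yields
$$
E_R^\infty(\alpha_d)=\frac12\ln\frac{2d}{d-1}.
$$
The same two arguments show that $\Fs(\alpha_d)=1/2$. Thus the constant $1/2$ in the bound (\ref{faith}) on $E_R^\infty$ is optimal.
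\end{example}

\subsection{Entanglement of formation}

Let $E_F(\rho)$ be the infimum of $\sum_kp_kS(\rho_k)$ over countable decompositions $\rho=\sum_kp_k|\phi_k\rangle\langle\phi_k|$, where $\rho_k$ is the marginal of $\phi_k$ on $A$. Let $H$ be a positive operator on $\HH_A$ with lowest eigenvalue $0$ and $\Tr e^{-\beta H}<+\infty$ for all $\beta>0$. Let $F_H(E)$ be the largest entropy of a state with mean energy at most $E$. Then $\varepsilon F_H(E/\varepsilon)$ is continuous in $\varepsilon>0$ and tends to $0$ as $\varepsilon\to0$; we give it the value $0$ at $\varepsilon=0$.

We use Shirokov's semi-continuity bound \cite[Proposition 3]{Sh}. Suppose that the quantum-classical states $\hat\rho=\sum_kp_k\rho_k\otimes|k\rangle\langle k|$ and $\hat\sigma=\sum_kq_k\sigma_k\otimes|k\rangle\langle k|$ satisfy $\frac12\|\hat\rho-\hat\sigma\|_1\leq\varepsilon$. Then
\begin{equation}\label{Shir}
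\sum_kp_kS(\rho_k)-\sum_kq_kS(\sigma_k)\leq
\begin{cases}
\varepsilon\ln\rank\hat\rho_A+g(\varepsilon)&\text{if }\rank\hat\rho_A<+\infty,\\
\varepsilon F_H(E/\varepsilon)+g(\varepsilon)&\text{if }\Tr H\hat\rho_A\leq E.
\end{cases}
\end{equation}

\begin{proposition}\label{eof}
Let $\rho$ be a bipartite state and put $\varepsilon=1-e^{-2E_C(\rho)}\leq2E_C(\rho)$.

\emph{A)} If $\rank\rho_A$ is finite, then $E_F(\rho)\leq\varepsilon\ln\rank\rho_A+g(\varepsilon)$.

\emph{B)} If $\Tr H\rho_A\leq E$, with $H$ as above, then $E_F(\rho)\leq\varepsilon F_H(E/\varepsilon)+g(\varepsilon)$.
\end{proposition}

\begin{proof}
Let $\varepsilon'>\varepsilon$. By Proposition \ref{cost}B there is a finite mixture $\sigma$ of pure product states $a_k\otimes b_k$, with weights $q_k$, such that $F(\rho,\sigma)>1-\varepsilon'$. We pass to a decomposition of $\rho$ as in \cite{SKB}. By Uhlmann's theorem, $\rho$ has a purification $\sum_k\sqrt{p_k}\,\phi_k\otimes|k\rangle$ whose squared overlap with $\sum_k\sqrt{q_k}\,a_k\otimes b_k\otimes|k\rangle$ exceeds $1-\varepsilon'$. The Cauchy-Schwarz inequality gives $\sum_kp_k\|\rho_k\|\geq1-\varepsilon'$.

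Let $\sigma_k$ be the pure state given by a top eigenvector of $\rho_k$. Form $\hat\rho$ and $\hat\sigma$ from the $\rho_k$ and the $\sigma_k$, both with weights $p_k$. Then $\hat\rho_A=\rho_A$ and
$$
\tfrac12\|\hat\rho-\hat\sigma\|_1=\sum_kp_k(1-\|\rho_k\|)\leq\varepsilon'.
$$
Apply (\ref{Shir}), noting that $S(\sigma_k)=0$, and let $\varepsilon'$ decrease to $\varepsilon$.
\end{proof}

These bounds are informative when $E_C(\rho)$ is small. They show that regularization cannot make the entanglement of such a state smaller by more than a factor logarithmic in $\rank\rho_A$ and $1/E_C(\rho)$. If $A$ is a one-mode oscillator with mean photon number at most $E$, part B reads $E_F(\rho)\leq\varepsilon g(E/\varepsilon)+g(\varepsilon)$.

\section{Remarks on other applications}

Formula (\ref{Qform}) and Corollary \ref{mult} express the regularized injective norm of a vector with real coordinates as a single-copy optimization. The same holds for $\hs(M)$ when $M=\bar M$, and for $S_p^{\min}(\Phi)$ when $\Phi=\bar\Phi$ and $p\in\{2,3,\ldots,\infty\}$. For objects that differ from their conjugates we obtain only a one-sided bound on the regularization, since conjugate copies are then not available.

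Lemmas \ref{tree}--\ref{split} make no reference to the injective norm. They can be applied to other regularized optimization problems that admit an inequality like (\ref{CS}). That inequality must hold with no loss on the large part $T^c$, because the set $T$ is a very small fraction of the copies.

We do not have such an inequality for the von Neumann entropy, and the constant in Proposition \ref{moe}B tends to $0$ as $p\to1$. So this article does not prove Hastings' conjecture in its original form. Nor does it decide whether $E_F\leq cE_C$ holds with a universal constant $c$.

\end{document}
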